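# THE INDEPENDENT BLOCK LEMMA DOES NOT EXTEND TO WHOLE SAMPLES OF STATIONARY MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

The independent block lemma places alternate blocks of a β-mixing sample close in total variation to independent blocks. For Markov chains the deleted blocks can be restored, so that the whole sample is close to an $m$-dependent one. We show that in general no rate of β- or ϕ-mixing permits this. Given any positive bounds on the ϕ-mixing coefficients at lags $k\ge2$, we construct a stationary sequence obeying them whose first $n$ terms are asymptotically singular to every $m$-dependent sequence whenever $m=o(n)$. For finite-valued sequences with summable β-mixing coefficients we find the exact threshold. Samples of nondecreasing sizes $n_m$ can stay away from all $m$-dependent sequences for all large $m$ if and only if $\sum 1/n_m<\infty$. Under ψ-mixing, an approximation with some $m=o(n)$ always exists.

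*Key words and phrases.* β-mixing, ϕ-mixing, blocking, $m$-dependence, total variation.

## 1. Introduction.

Much of empirical process theory for dependent observations rests on one lemma. Cut a stationary sample into blocks of length $a$ and delete every second block. If $\mu$ blocks remain, their joint law is within $(\mu-1)\beta_a$, in total variation, of the law of independent blocks. Blocking is due to Bernstein (1927), and the inequality goes back to Volkonskii and Rozanov (1959) and Eberlein (1984). Yu (1994) made it the basis of a Vapnik–Červonenkis theory for β-mixing and ϕ-mixing sequences. For later developments, see Arcones and Yu (1994), Rio (2017) and Deb and Mukherjee (2024).

Yu (1994) treats the two halves of the sample separately and combines them by the triangle inequality. This suits suprema of sums, but not an arbitrary statistic of the whole sample. One would therefore like a version of the lemma in which nothing is deleted. Adjacent blocks need not be nearly independent, so the natural target is an $m$-dependent sequence with $m$ of order $a$. For Markov chains such a version holds with the same error (Corollary 2.4). In particular, $n$ steps of a geometrically β-mixing chain are close to an $O(\log n)$-dependent sequence.

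In this paper we show that the improved lemma fails in general. However fast the ϕ-mixing coefficients decay, short of vanishing, it may be necessary to take $m$ of order $n$, which is the trivial order. The failure can be witnessed by a single event. It is certain for the mixing sequence and has probability $e^{-\Omega(n/m)}$ for every $m$-dependent sequence with the same marginal law. With finitely many states and summable β-mixing coefficients, entropy limits the failure, but only slightly. Samples of size $m\log m$ can always be approximated along a subsequence of values of $m$. Samples of size $m(\log m)^{1+\eta}$ need not be, even with eight states and geometric mixing. Under ψ-mixing the rate of mixing does help.

We know of no earlier lower bound for this approximation problem. Couplings that alter a small proportion of the observations are classical [Berbee (1979), Goldstein (1979)], and Dehling (1983) showed that such approximations can fail under α-mixing. The closest negative results concern exact representations. Berbee and Bradley (1984) constructed a ψ\*-mixing sequence that is not a function of a Harris chain. Burton, Goulet and Meester (1993) and Holroyd and Liggett (2016) constructed finitely dependent sequences that are not block factors of iid sequences; see also Spinka (2020). Recently Doukhan and Truquet (2026) showed that a uniformly ergodic autoregression can be poorly approximated through its natural innovations. Our lower bounds hold against all $m$-dependent sequences, whether or not they are stationary or block factors. They even hold against all sequences whose ψ-mixing coefficient at lag $m+1$ is at most $1/50$.

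Several devices are borrowed. The examples use masking by parity checks and pairwise independent hashing [Carter and Wegman (1979)]. The key inequality is in the spirit of Bell inequalities for networks [Fritz (2012)]. The upper bounds use excess entropy [see Crutchfield and Feldman (2003)] and an inclusion–exclusion construction modeled on that of Shearer (1985).

Section 2 collects definitions and known facts. Section 3 states the results, and Section 4 proves them, beginning with the inequality behind both counterexamples.

## 2. Preliminaries.

Let $\underline X=(X_i)_{i\in\mathbb Z}$ be strictly stationary with marginal law $P$, and write $\underline X_n=(X_1,\dots,X_n)$. State spaces are standard Borel, so every example may be regarded as real-valued. Total variation distance is $\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|$, and $[t]$ is the integer part of $t$. Bits are elements of $\mathbb F_2$ and are added modulo 2.

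**2.1 DEFINITION.** For σ-fields $\mathcal A$ and $\mathcal B$, let $\beta(\mathcal A,\mathcal B)$ be the total variation distance between their joint law and the product of its marginals. Let
$$
\phi(\mathcal A,\mathcal B)=\sup|\mathbf P(B\mid A)-\mathbf P(B)|,\qquad
\psi(\mathcal A,\mathcal B)=\sup\left|\frac{\mathbf P(A\cap B)}{\mathbf P(A)\mathbf P(B)}-1\right|,
$$
where $A\in\mathcal A$ and $B\in\mathcal B$ have positive probability. For a finite or infinite sequence $(Y_i)$, put
$$
\beta_k=\sup_l\beta\big(\sigma(Y_i:i\le l),\ \sigma(Y_i:i\ge l+k)\big),
$$
and define $\phi_k$ and $\psi_k$ in the same way.

One has $\beta_k\le\phi_k\le\psi_k$; see Bradley (2005). Throughout, $\theta=1/50$.

**2.2 DEFINITION.** A sequence $\underline Y=(Y_1,\dots,Y_n)$, not necessarily stationary, is *$m$-dependent* if $\psi_{m+1}(\underline Y)=0$. It is *nearly $m$-dependent* if $\psi_{m+1}(\underline Y)\le\theta$. Put
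$$
d_{n,m}=\inf\{\|\mathscr L(\underline X_n)-\mathscr L(\underline Y)\|:\ \underline Y\text{ is }m\text{-dependent}\},
$$
and let $d^*_{n,m}$ be the same infimum over nearly $m$-dependent sequences.

Clearly $d^*_{n,m}\le d_{n,m}$. Both quantities are nondecreasing in $n$, nonincreasing in $m$, and zero for $n\le m+1$. We may assume that $\underline Y$ has the state space of $\underline X$. Indeed, sending all other states to one fixed state increases neither the distance nor $\psi_{m+1}$.

**2.3 LEMMA** [Yu (1994), Lemma 4.1]. *Take $\mu$ blocks of $\underline X$ of length $a$, with $a$ indices omitted between successive blocks. Their joint law is within $(\mu-1)\beta_a$ of the product of their laws.*

There is an obvious way to restore the omitted blocks. Divide $\underline X_{(2\mu+1)a}$ into blocks $U_1,\dots,U_{2\mu+1}$ of length $a$. Draw new odd blocks independently, each with the law of $U_1$. Then, using independent auxiliary variables, draw each even block from a fixed version of the conditional law of $U_2$ given $(U_1,U_3)$, evaluated at its two new neighbors. We call the result the *refilled sequence*. Its blocks with indices at most $j$ and those with indices at least $j+3$ use disjoint sets of independent ingredients. Hence it is $3a$-dependent.

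**2.4 COROLLARY.** *If $\underline X$ is a Markov chain, then $d_{(2\mu+1)a,\,3a}\le\mu\beta_a$.*

PROOF. By the Markov property, the conditional law of the even blocks given the odd ones is the same for the original and refilled sequences. Apply Lemma 2.3 to the $\mu+1$ odd blocks. □

We shall also use the maximal coupling theorem of Goldstein (1979) and Berbee (1979); see Rio [(2017), Theorem 5.1].

**2.5 LEMMA.** *On an extension of the probability space there is a copy $(X_i^*)_{i\ge1}$ of $(X_i)_{i\ge1}$, independent of $(X_i)_{i\le0}$, such that*
$$
\mathbf P(X_i\ne X_i^*\text{ for some }i\ge k)=\beta_k\qquad\text{for all }k\ge1.
$$

## 3. Approximation theorems: The main results.

In the following statements $c$ is a positive universal constant.

**3.1 THEOREM (No rate of ϕ-mixing suffices).** *Let $b_2,b_3,\dots$ be positive numbers. There is a strictly stationary real-valued sequence $\underline X$, with $\phi_k\le b_k$ for all $k\ge2$, such that the following hold for all $m,n\ge1$.*

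(i) $d^*_{n,m}\ge1-\exp(-c\,[n/(8m)])$.

(ii) *There is a Borel set $S_n$, not depending on $m$, such that $\mathbf P(\underline X_n\in S_n)=1$ and*
$$
\mathbf P(\underline Y\in S_n)\le(24/25)^{[n/(8m)]}
$$
*for every nearly $m$-dependent $\underline Y$ whose terms all have law $P$.*

**3.2 THEOREM (Finitely many states).**

(i) *Suppose that $\underline X$ is finite-valued and $\sum\beta_k<\infty$. Then there is a nonincreasing summable sequence $(\gamma_m)$ such that*
$$
d_{n,m}\le(n\gamma_m)^{1/2}\qquad\text{for all }m,n\ge1.
$$

(ii) *Let $(\gamma_m)$ be any positive nonincreasing summable sequence. There is a strictly stationary sequence with eight states and $\beta_k=O(2^{-k/2})$ such that, for all large $m$ and all $n\ge1/\gamma_m$,*
$$
d^*_{n,m}\ge1-\exp(-c\,n\gamma_m).
$$

**3.3 COROLLARY.** *Let $(n_m)$ be a nondecreasing sequence of positive integers. Let $\mathcal C$ be the class of finite-valued strictly stationary sequences with $\sum\beta_k<\infty$.*

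(i) *If $\sum1/n_m=\infty$, then $\liminf_m d_{n_m,m}=0$ for every member of $\mathcal C$. If $\sum1/n_m<\infty$, then $d^*_{n_m,m}\to1$ for some geometrically β-mixing member with eight states.*

(ii) *One has $d_{n_m,m}\to0$ for every member of $\mathcal C$ if and only if $n_m=O(m)$.*

The last theorem limits the mixing properties that such counterexamples can have.

**3.4 THEOREM (Approximation under stronger mixing).** *For all integers $a,\mu\ge1$,*
$$
d_{\mu a,\,2a}\le4\mu\,\psi_a^{1/\mu}.\tag{3.1}
$$
*If $\underline X$ takes its values in a finite set $A$, then also*
$$
d_{\mu a,\,2a}\le4\mu\big(|A|^a\beta_a^{1/\mu}\big)^{1/2}.\tag{3.2}
$$

REMARKS. (i) In Theorem 3.1 the distance tends to 1 as soon as $n/m\to\infty$, while it vanishes for $n\le m+1$. The order of the threshold is therefore exact.

(ii) By (3.1), every ψ-mixing sequence has $d_{n,m_n}\to0$ for some $m_n=o(n)$. Thus ϕ cannot be replaced by ψ in Theorem 3.1. Under geometric ψ-mixing, $d_{n,m}\to0$ whenever $n=o(m^2/\log m)$. We do not know whether this range is optimal.

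(iii) The geometric rate in Corollary 3.3(i) is close to the fastest possible. Suppose that $\underline X$ is finite-valued and $\beta_k\le\exp(-k(\log k)^{1+2\eta})$ for some $\eta>0$ and all large $k$. Then (3.2) gives $d_{n_m,m}\to0$ for $n_m\sim m(\log m)^{1+\eta}$, although $\sum1/n_m<\infty$.

(iv) The examples satisfy the mixing hypotheses of Yu (1994), so the limit theorems of that paper apply to them. What Theorem 3.1 excludes is a principle that transfers probability bounds for arbitrary events from $m$-dependent sequences to mixing ones.

## 4. Proofs.

Both counterexamples use the following mechanism. A stretch of the sample determines a random function $h$. The observations to its left contain a key $x$ and reveal the bit $h(x)$. Those to its right contain a key $x'$ and reveal $h(x')$. Distinct keys give independent bits, so the two sides are dependent only through the rare event $x=x'$. The coefficients β and ϕ charge this event no more than its probability. In an $m$-dependent sequence, however, neither side can tell whether the keys agree. Both bits must then be correct about as often on this event as off it. Being independent, they can agree only by being nearly constant.

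To make this precise, fix a finite set $K$ of keys. An *$m$-probe* consists of five measurable functions of a sequence of length $n$: two elements $x,x'$ of $K\cup\{*\}$, two bits $y,y'$, and a map $h:K\to\mathbb F_2$. We require the following of each of the three pairs
$$
\big(x;\ (h,y',x')\big),\qquad\big((x,y);\ (y',x')\big),\qquad\big((x,y,h);\ x'\big).\tag{4.1}
$$
For some $l$, the first member depends only on coordinates with index at most $l$, and the second only on coordinates with index at least $l+m+1$.

The *left record* of the probe is $Z=(x,y,y+h(x))$ if $x\ne*$, and $Z=*$ otherwise. The *right record* $Z'$ is defined in the same way from $(x',y',h)$. For $0<\pi\le1$, let $\lambda_\pi$ be the measure on $K\times\mathbb F_2^2$ that spreads mass $\pi$ evenly over the points with last coordinate 0.

**4.1 LEMMA.** *Evaluate an $m$-probe at a nearly $m$-dependent sequence.*

(i) *Let $\kappa\in K$ satisfy $\mathbf P(x=\kappa)\mathbf P(x'=\kappa)>0$, and put*
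$$
e_\kappa=\mathbf P(y\ne h(\kappa)\mid x=\kappa),\qquad e'_\kappa=\mathbf P(y'\ne h(\kappa)\mid x'=\kappa).
$$
*Then*
$$
(1-\theta)\min_{v\in\mathbb F_2}\mathbf P(y=v\mid x=\kappa)\le(1+\theta)(e_\kappa+e'_\kappa).\tag{4.2}
$$

(ii) *For every $0<\pi\le1$, with sums over $\zeta\in K\times\mathbb F_2^2$,*
$$
\sum_\zeta|\mathbf P(Z=\zeta)-\lambda_\pi(\zeta)|+\sum_\zeta|\mathbf P(Z'=\zeta)-\lambda_\pi(\zeta)|\ge\pi/5.\tag{4.3}
$$

PROOF. (i) Put $\omega=\mathbf P(x=\kappa)\mathbf P(x'=\kappa)$ and $C=\{x=x'=\kappa,\ y\ne y'\}$. The second pair in (4.1) gives
$$
\begin{aligned}
\mathbf P(C)&\ge(1-\theta)\,\omega\sum_v\mathbf P(y=v\mid x=\kappa)\,\mathbf P(y'=v+1\mid x'=\kappa)\\
&\ge(1-\theta)\,\omega\min_v\mathbf P(y=v\mid x=\kappa).
\end{aligned}
$$
On $C$, one of $y,y'$ differs from $h(\kappa)$. The third and first pairs in (4.1) therefore give $\mathbf P(C)\le(1+\theta)\,\omega\,(e_\kappa+e'_\kappa)$.

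(ii) Let $D_\kappa$ and $D'_\kappa$ be the parts of the two sums in which $\zeta$ has first coordinate $\kappa$, and put $\pi_0=\pi/|K|$. It suffices to show that $D_\kappa+D'_\kappa\ge\pi_0/5$. If $\omega=0$, one of the two parts equals $\pi_0$.

Otherwise, let $\tau$ be the total variation distance between the law of $Z$ given $x=\kappa$ and the uniform law on $\{(\kappa,0,0),(\kappa,1,0)\}$. Define $\tau'$ similarly. Since $|\mathbf P(x=\kappa)-\pi_0|\le D_\kappa$, the triangle inequality gives $\tau\le D_\kappa/\pi_0$. Likewise $\tau'\le D'_\kappa/\pi_0$. Moreover $e_\kappa\le\tau$, $e'_\kappa\le\tau'$, and the minimum in (4.2) is at least $1/2-\tau$. Hence
$$
(1-\theta)/2\le2\tau+(1+\theta)\tau',
$$
so that $\tau+\tau'\ge(1-\theta)/4>1/5$. □

The next lemma accumulates these discrepancies along the sample.

**4.2 LEMMA.** *Suppose that $\{1,\dots,n\}$ contains $\mu$ intervals, with at least $m$ indices between successive ones. Suppose that each interval carries $q$ $m$-probes depending only on its own coordinates, and that:*

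(a) *for every sequence, at most one probe of each interval has $x\ne*$, and at most one has $x'\ne*$;*

(b) *under $\underline X$, the law of every record, restricted to $K\times\mathbb F_2^2$, is $\lambda_\pi$;*

(c) *under $\underline X$, the families of records of the different intervals are independent.*

*Then $d^*_{n,m}\ge1-\exp(-\mu q\pi/15000)$.*

PROOF. Let $\underline Y$ be nearly $m$-dependent and put $p=q\pi$. Add (4.3) over the probes of the $j$th interval. Sort the terms into four groups, according to the side of the record and the sign of the difference. One group has total at least $p/20$. By (a), the events $\{Z=\zeta\}$, or $\{Z'=\zeta\}$, in this group are disjoint. By (b), their union $B_j$ satisfies
$$
u_j:=\mathbf P(\underline X_n\in B_j)\le p,\qquad|\mathbf P(\underline Y\in B_j)-u_j|\ge p/20.
$$

Let $v$ be the conditional probability of $B_j$ under $\underline Y$, given any possible values of the indicators of $B_1,\dots,B_{j-1}$. It lies between $1-\theta$ and $1+\theta$ times the unconditional probability. Therefore
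$$
|v-u_j|\ge p/20-\theta(p+p/20)\ge p/40.
$$
Since $u_j\le p$, concavity of the square root gives
$$
|\sqrt v-\sqrt{u_j}|\ge\big(\sqrt{41/40}-1\big)\sqrt p\ge\sqrt p/81.
$$
Consequently
$$
\sqrt{u_jv}+\sqrt{(1-u_j)(1-v)}\le1-\tfrac12(\sqrt v-\sqrt{u_j})^2\le e^{-p/15000}.
$$

Let $Q$ and $Q'$ be the laws of the $\mu$ indicators under $\underline X$ and $\underline Y$. By (c), $Q$ is a product measure. Summing out the coordinates from last to first, we obtain
$$
1-\|Q-Q'\|=\sum\min(Q,Q')\le\sum\sqrt{QQ'}\le e^{-\mu p/15000}.\qquad\square
$$

We now describe the finite pattern from which the first example is assembled. Given integers $M,N\ge1$, let $K=\{1,\dots,N\}\times\mathbb F_2$. Take the following independent, uniformly distributed inputs: two keys $(r,\varepsilon)$ and $(r',\varepsilon')$ in $K$, a bit $u$, and maps $w_1,\dots,w_{3M}$ from $\{1,\dots,N\}$ to $\mathbb F_2$. Define two check bits by
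$$
V=\sum_{i=1}^{2M}w_i(r)+\varepsilon u,\qquad V'=\sum_{i=M+1}^{3M}w_i(r')+\varepsilon'u.\tag{4.4}
$$
The *$(M,N)$-pattern* is the sequence $(\xi_0,\dots,\xi_{3M+1})$ with
$$
\xi_0=(r,\varepsilon,V),\qquad\xi_{M+1}=(w_{M+1},u),\qquad\xi_{3M+1}=(r',\varepsilon',V'),
$$
and $\xi_i=w_i$ for all other $i$.

**4.3 LEMMA.** *Let $1\le l\le3M$. Given any possible value of $(\xi_i)_{i<l}$, the conditional law of $(\xi_i)_{i>l}$ is within $1/N$ of its unconditional law.*

PROOF. Suppose that $l\le M$. Then $V$ contains the fair bit $w_l(r)$, and $w_l$ enters nothing else on either side. The remaining entries on the left are inputs that the right side does not use. So the two sides are independent. The case $l>2M$ is symmetric.

Suppose that $M<l\le2M$, and condition on all inputs except $w_l$. Each of $V,V'$ is then fair, and the two are independent if $r\ne r'$. Thus each side is uniformly distributed, and the joint probability of any two values with $r\ne r'$ is the product of their probabilities. Given the left side, the conditional and unconditional laws of the right side therefore coincide on $\{r'\ne r\}$. This set has probability $1-1/N$. □

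PROOF OF THEOREM 3.1 (No rate of ϕ-mixing suffices). We may assume that $(b_k)$ is nonincreasing. For $j\ge0$, choose $N_j$ so large that
$$
3\cdot2^j/N_j\le2^{-j-1}b_{3\cdot2^j+1}.
$$
For each $j\ge0$ and $s\in\mathbb Z$, take an independent copy $\xi^{j,s}$ of the $(2^j,N_j)$-pattern and place its $i$th term at time $s+i$. Let $X_t$ list all terms placed at time $t$:
$$
X_t=\big(\xi_i^{j,\,t-i}:\ j\ge0,\ 0\le i\le3\cdot2^j+1\big).
$$
This sequence is strictly stationary. Its state space is a countable product of finite sets, which we identify with a Borel subset of the line.

Fix $k\ge2$. The conditional law of $(X_t)_{t\ge k}$ given $(X_t)_{t\le0}$ is a product over the copies, and so is the unconditional law. The distance between two product measures is at most the sum of the distances between their factors. A copy $\xi^{j,s}$ contributes only if it has terms on both sides. This requires $3\cdot2^j+1\ge k$, and it happens for at most $3\cdot2^j$ values of $s$. Lemma 4.3 with $l=1-s$ gives
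$$
\phi_k\le\sum_{j:\ 3\cdot2^j+1\ge k}3\cdot2^j/N_j\le b_k.
$$

(i) Choose $M=2^j$ with $m\le M<2m$, and put $\mu=[n/(8m)]$. Consider the $\mu$ intervals of length $3M+2<6m$ that start at $s=1,\ 1+8m,\ 1+16m,\dots$. From any sequence in the state space, read the entries in the positions reserved for $\xi^{j,s}$, and put
$$
x=(r,\varepsilon),\qquad y=V+\sum_{i=1}^Mw_i(r),\qquad
x'=(r',\varepsilon'),\qquad y'=V'+\sum_{i=2M+1}^{3M}w_i(r'),
$$
$$
h(r_0,\varepsilon_0)=\sum_{i=M+1}^{2M}w_i(r_0)+\varepsilon_0u,\qquad(r_0,\varepsilon_0)\in K.
$$
In each pair of (4.1) the two members are at distance at least $M+1$, so this is an $m$-probe. The equations (4.4) are equivalent to $y=h(x)$ and $y'=h(x')$.

Under $\underline X$ these equations hold, the keys are uniform and independent of $h$, and each value of $h$ is fair. So both records have law $\lambda_1$. Different intervals use different copies of the pattern. Lemma 4.2 with $q=\pi=1$ proves (i).

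(ii) Let $S_n$ be the set of sequences that satisfy (4.4) in the positions of every copy lying within $\{1,\dots,n\}$. Evaluate one of the probes above at $\underline Y$. Since every $Y_t$ has law $P$, the keys $x$ and $x'$ are uniform and $u$ is fair.

Let $v_\kappa$ be a most likely value of $y$ given $x=\kappa$. By the first pair in (4.1) and by (4.2),
$$
(1-\theta)\mathbf P(h(\kappa)\ne v_\kappa)\le\mathbf P(h(\kappa)\ne v_\kappa\mid x=\kappa)\le e_\kappa+\frac{1+\theta}{1-\theta}(e_\kappa+e'_\kappa).
$$
Hence $\mathbf P(h(\kappa)\ne v_\kappa)\le3(e_\kappa+e'_\kappa)$.

For every $r_0$, the bit $h(r_0,0)+h(r_0,1)=u$ differs from the constant $v_{(r_0,0)}+v_{(r_0,1)}$ with probability $1/2$. So the sum of $e_\kappa+e'_\kappa$ over these two keys is at least $1/6$. Averaging over $K$ gives
$$
\mathbf P(y\ne h(x))+\mathbf P(y'\ne h(x'))\ge1/12.
$$
Thus (4.4) fails for this copy with probability at least $1/24$. Given that it holds for the copies in all earlier intervals, it fails with probability at least $(1-\theta)/24\ge1/25$. Multiplying over the $\mu$ intervals proves (ii). □

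With finitely many states the check bits must be sparse, and they must share their inputs. Given $(\gamma_m)$ as in Theorem 3.2(ii), put $M_0=0$ and
$$
M_\ell=\ell+1+\#\{m:\gamma_m\ge2^{-\ell}\},\qquad\ell\ge1.
$$
Then
$$
\sum_{\ell\ge1}2^{-\ell}M_\ell\le3+2\sum_m\gamma_m<\infty.\tag{4.5}
$$

Let $w_i,z_i$, $i\in\mathbb Z$, be independent fair bits. For $\ell\ge1$, say that there is an *$\ell$-mark* at $s$ if $(z_{s-\ell-1},\dots,z_s)=(0,1,\dots,1,0)$, with $\ell$ ones. Put $L_s=\ell$ in that case, and $L_s=0$ if there is no mark at $s$. Define
$$
R_s=3M_{L_s},\qquad V_s=\sum_{i=1}^{R_s}w_{s-i}w_{s+i},\qquad X_s=(w_s,z_s,V_s).\tag{4.6}
$$
This sequence is strictly stationary with values in $\mathbb F_2^3$. Since $\mathbf P(L_s=\ell)=2^{-\ell-2}$ for $\ell\ge1$, (4.5) shows that $\rho=\mathbf ER_0$ is finite.

Marks of lengths $\ell_i$ at distinct sites $s_i$ can occur together only if the intervals $[s_i-\ell_i,s_i]$ are disjoint. Therefore, for finitely many distinct $s_i$ and any $\ell_i\ge1$,
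$$
\mathbf P(L_{s_i}=\ell_i\text{ for all }i)\le\prod_i2^{-\ell_i-1}=\prod_i2\,\mathbf P(L_{s_i}=\ell_i).\tag{4.7}
$$

**4.4 LEMMA.** *The sequence (4.6) satisfies $\beta_{2k+1}\le3(e^{4\rho}+1)2^{-k}$ for all $k\ge1$.*

PROOF. Let $G=\{1,\dots,2k\}$. Call a site $s\notin G$ *active* if $[s-R_s,s+R_s]$ meets $G$. Call it *long* if either $s\le0$ and $s+R_s>k$, or $s>2k$ and $s-R_s\le k$. These properties depend only on $z$. The set $\mathcal A$ of active sites has expected size $2\rho$. By (4.7),
$$
\mathbf E2^{|\mathcal A|}=\sum_{S\text{ finite}}\mathbf P(S\subset\mathcal A)\le\prod_{s\notin G}\big(1+2\mathbf P(s\in\mathcal A)\big)\le e^{4\rho}.\tag{4.8}
$$

Let $\mathcal E$ be the σ-field generated by $z$ and $(w_i)_{i\notin G}$. If $s\notin G$ and $g\in G$, then $2s-g\notin G$. So, given $\mathcal E$, each $V_s$ with $s\notin G$ is an affine function of $(w_g)_{g\in G}$, with coefficients
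$$
f_s(g)=w_{2s-g}\,I\{|g-s|\le R_s\},\qquad g\in G.
$$
Let $\Gamma\in\mathcal E$ be the event that $\sum_{s\in S}f_s\ne0$ for every $S\subset\mathcal A$ that contains a long site.

To estimate $\mathbf P(\Gamma^c)$, fix $z$ and such a set $S$. Suppose first that $S$ contains a long site on the left of $G$. For $1\le g\le k$, let $s(g)$ be the largest $s\in S$ with $s\le0$ and $s+R_s\ge g$. It exists and is nonincreasing in $g$. Regard $\sum_{s\in S}f_s(g)$ as a linear form in $(w_i)_{i\notin G}$. The largest negative index occurring in it is $2s(g)-g$, which is strictly decreasing in $g$. These $k$ forms are therefore linearly independent, and they vanish together with probability $2^{-k}$. If $S$ contains a long site on the right, the reflected argument applies to $k<g\le2k$. A union bound and (4.8) give
$$
\mathbf P(\Gamma^c)\le e^{4\rho}2^{-k}.
$$

On $\Gamma$, the vectors $f_s$ of the long sites are linearly independent modulo the span of the other $f_s$. Given $\mathcal E$, the check bits at the long sites are then independent and fair, and independent of the other check bits outside $G$. Replacing them by new independent fair bits thus changes the law of $(X_s)_{s\notin G}$ by at most $\mathbf P(\Gamma^c)$.

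Next, compute the modified terms with $s>2k$ as though $z_i=0$ for all $i\le k$. This changes nothing unless $z_{k+1}=\dots=z_{2k}=1$, which has probability $2^{-k}$.

After these two changes, the terms with $s\le0$ are functions of $(w_i,z_i)_{i\le k}$ and their own new bits. The terms with $s>2k$ are functions of $(w_i,z_i)_{i>k}$ and their own new bits. Hence the original joint law of the two sides is within $(e^{4\rho}+1)2^{-k}$ of a product measure. It is then within three times this distance of the product of its own marginals. □

PROOF OF THEOREM 3.2 (Finitely many states). (i) Let $A$ be the state space. Write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. Put $H_n=H(\underline X_n)$ and $\bar H=\lim H_n/n$. By the chain rule,
$$
E_n:=H_n-n\bar H=I\big((X_i)_{i\le0};\,\underline X_n\big),
$$
which is nondecreasing in $n$.

In Lemma 2.5, let $T$ be the last index at which the two sequences differ, with $T=0$ if there is none. Then $\mathbf ET=\sum\beta_k<\infty$, and so $H(T)<\infty$. Since the copy is independent of the past,
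$$
E_n\le H(\underline X_n\mid\underline X_n^*)\le H(T)+\mathbf ET\log|A|.
$$
Thus $(E_n)$ is bounded. Apply the same argument to the coordinates $a+1,\dots,2a$, conditioning on whether $T>a$. For blocks of length $a$ it gives
$$
I(U_1;U_3)\le\chi(\beta_{a+1})+a\beta_{a+1}\log|A|,\tag{4.9}
$$
where $\chi$ is the binary entropy function.

For $a=2^j$, put $\Delta_j=E_{3a}-E_a+I(U_1;U_3)$. The differences $E_{3a}-E_a\le E_{4a}-E_a$ are summable in $j$ by telescoping. The right side of (4.9) is also summable in $j$, because $\sum_j2^j\beta_{2^j}<\infty$. Hence $\sum\Delta_j<\infty$.

Let $Q$ be the law of $\underline X_{(2\mu+1)a}$ and $\tilde Q$ that of the refilled sequence. Since $H(U_2\mid U_1,U_3)=H_{3a}-2H_a+I(U_1;U_3)$, the relative entropy is
$$
\begin{aligned}
\sum Q\log(Q/\tilde Q)&=(\mu+1)H_a+\mu H(U_2\mid U_1,U_3)-H_{(2\mu+1)a}\\
&=\mu\Delta_j+E_a-E_{(2\mu+1)a}\ \le\ \mu\Delta_j.
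\end{aligned}
$$

Given $m\ge3$, choose $a=2^j$ with $3a\le m<6a$. If $n\le m$, then $d_{n,m}=0$. Otherwise take $\mu=[n/a]$, so that $(2\mu+1)a\ge n$. Pinsker's inequality gives $d_{n,m}^2\le n\Delta_j/2^j$.

Put $\gamma_m=\Delta_j/2^j$ for these $m$, and $\gamma_1=\gamma_2=1$. Then $\sum\gamma_m=2+3\sum\Delta_j<\infty$. Since $d_{n,m}$ is nonincreasing in $m$, we may replace $(\gamma_m)$ by its running minimum.

(ii) Take the sequence (4.6), whose mixing rate is given by Lemma 4.4. For large $m$, choose $\ell\ge1$ with $2^{-\ell}\le\gamma_m<2^{1-\ell}$, and put $M=M_\ell$. Then $M\ge m$ and $M\ge\ell+1$. By (4.5), $M2^{-\ell}\le1/28$ once $m$ is large. In particular, $n\ge1/\gamma_m$ implies $n\ge14M$.

For a site $s$, put $t=s+5M+1$ and
$$
J=\{s+2M+1,\dots,s+3M\}=\{t-3M,\dots,t-2M-1\}.
$$
Let $K=\mathbb F_2^M\setminus\{0\}$, with coordinates indexed by $J$ in increasing order. For an arbitrary sequence of triples $(w_i,z_i,V_i)$, define a probe as follows.

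Put $x=(w_{2s-g})_{g\in J}$ if this vector is nonzero, there is an $\ell$-mark at $s$, and there is no $\ell$-mark at any of $s-M,\dots,s-1$. Otherwise put $x=*$.

Put $x'=(w_{2t-g})_{g\in J}$ if this vector is nonzero, there is an $\ell$-mark at $t$, and there is no $\ell$-mark at any of $t+1,\dots,t+M$. Otherwise put $x'=*$.

Finally, put
$$
y=V_s+\sum_{i=1}^{2M}w_{s-i}w_{s+i},\qquad
y'=V_t+\sum_{i=1}^{2M}w_{t-i}w_{t+i},\qquad
h(\kappa)=\sum_{g\in J}\kappa_gw_g.
$$
Here $x$ uses indices at most $s$, and $y$ uses indices at most $s+2M$. The map $h$ uses only $J$. The bit $y'$ uses indices at least $s+3M+1$, and $x'$ uses indices at least $t-\ell-1\ge s+4M+1$. So this is an $m$-probe, and it depends only on the coordinates in $[s-3M,t+3M]$.

Now evaluate the probe at $\underline X$. The conditions on marks in the definitions of $x$ and $x'$ have the same probability $\pi_1$. Indeed, by stationarity each equals the probability of no $\ell$-mark at $M$ consecutive sites, minus that of no $\ell$-mark at $M+1$ consecutive sites. By (4.7),
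$$
\pi_1\ge2^{-\ell-2}-M2^{-2\ell-2}\ge2^{-\ell-3}.
$$
If $x\ne*$, then $R_s=3M$, and so $y=h(x)$. The vector $(w_{2s-g})_{g\in J}$ is uniform. This vector, $(w_g)_{g\in J}$ and $z$ are independent, and $h(\kappa)$ is fair for $\kappa\ne0$. The same holds on the right. Thus condition (b) of Lemma 4.2 holds with
$$
\pi=\pi_1(1-2^{-M})\ge2^{-\ell-4}\ge\gamma_m/32.
$$

Group the probes belonging to $q=M$ consecutive values of $s$. They occupy an interval of length $12M+1$, and the exclusion of neighboring marks gives condition (a). Under $\underline X$, their records are functions of the inputs $(w_i,z_i)$ in that interval, because a check bit enters a record only when its radius is $3M$. This gives condition (c).

We can place $\mu=[n/(14M)]\ge n/(28M)$ such intervals in $\{1,\dots,n\}$, with at least $M$ indices between successive ones. Since $\mu q\pi\ge n\gamma_m/896$, Lemma 4.2 completes the proof. □

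PROOF OF COROLLARY 3.3. (i) If $\sum1/n_m=\infty$ and $\sum\gamma_m<\infty$, then $\liminf n_m\gamma_m=0$. The first assertion now follows from Theorem 3.2(i).

If $\sum1/n_m<\infty$, then $m/n_m\to0$ by monotonicity. We can therefore choose $m_1<m_2<\cdots$ with $\sum_m1/n_{\max(m,m_i)}\le2^{-i}$. The sequence $\gamma_m=\sum_i1/n_{\max(m,m_i)}$ is positive, nonincreasing and summable. Moreover $n_m\gamma_m\ge\#\{i:m_i\le m\}\to\infty$. Apply Theorem 3.2(ii).

(ii) A nonincreasing summable sequence satisfies $m\gamma_m\to0$. So $n_m=O(m)$ is sufficient, by Theorem 3.2(i). If $n_m/m$ is unbounded, choose $m_1<m_2<\cdots$ with $n_{m_i}\ge4^im_i$, and put
$$
\gamma_m=\sum_{i:\,m_i\ge m}2^{-i}/m_i.
$$
This sequence is positive, nonincreasing and summable, and $n_{m_i}\gamma_{m_i}\ge2^i$. Theorem 3.2(ii) gives a member of $\mathcal C$ with $d_{n_{m_i},m_i}\to1$. □

For Theorem 3.4 we erase a few blocks at random. The erasures are correlated with the data in such a way that the remaining dependence cancels exactly.

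**4.5 LEMMA.** *If $(U_1,\dots,U_\mu)$ satisfies $\psi_2\le\epsilon$, then its law is within $4\mu\epsilon^{1/\mu}$ of the law of a 1-dependent sequence.*

PROOF. Put $\delta=4\epsilon^{1/\mu}$. We may assume that $0<\mu\delta<1$, and then $\mu\epsilon<1$.

For $S\subset\{1,\dots,\mu\}$, let $Q_S$ be the law on the coordinates in $S$ under which the maximal intervals of $S$ are independent and have their original laws. For $B\subset S$, let $Q_S^B$ be its marginal on $B$. Applying the bound on $\psi_2$ successively at the gaps of $B$ gives
$$
(1-\epsilon)^\mu Q_B\le Q_S^B\le(1+\epsilon)^\mu Q_B.
$$
Here we have used that an inequality between finite measures extends from rectangles to the product σ-field. It follows that $|Q_S^B-Q_B|\le2\mu\epsilon\,Q_B$.

Define the signed measures
$$
W_B=\sum_{S\supset B}(-1)^{|S\setminus B|}(1-\delta)^{|S|}Q_S^B.
$$
Comparing each $Q_S^B$ with $Q_B$, we obtain
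$$
W_B\ge(1-\delta)^{|B|}\big(\delta^{\mu-|B|}-2^\mu\cdot2\mu\epsilon\big)Q_B\ge0,
$$
since $2^\mu\cdot2\mu\epsilon\le4^\mu\epsilon=\delta^\mu$. Let $W_B^C$ be the marginal of $W_B$ on $C\subset B$. By inclusion–exclusion,
$$
\sum_{B\supset C}W_B^C=(1-\delta)^{|C|}Q_C.\tag{4.10}
$$
Taking $C=\varnothing$ shows that the masses of the $W_B$ add to 1.

Adjoin a new state $*$. Define $(Y_1,\dots,Y_\mu)$ by declaring that $W_B$ is the law of $(Y_j)_{j\in B}$ restricted to the event $\{j:Y_j\ne*\}=B$. If the bounded measurable functions $f_j$ vanish at $*$, then (4.10) gives
$$
\mathbf E\prod_{j\in C}f_j(Y_j)=(1-\delta)^{|C|}\int\prod_{j\in C}f_j\,dQ_C.
$$
For $l\notin C$, the right side is the product of the corresponding expressions for the parts of $C$ below and above $l$. Every bounded measurable function is a constant plus a function vanishing at $*$. Hence $(Y_j)_{j<l}$ and $(Y_j)_{j>l}$ are independent for every $l$.

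Finally, (4.10) with $C=\{1,\dots,\mu\}$ shows that the law of $(Y_j)$ dominates $(1-\delta)^\mu$ times the law of $(U_j)$. The two laws are therefore within $\mu\delta$ of each other. Replacing $*$ by a fixed state preserves both conclusions. □

PROOF OF THEOREM 3.4 (Approximation under stronger mixing). Let $U_1,\dots,U_\mu$ be consecutive blocks of $\underline X$ of length $a$. This sequence of blocks has $\psi_2\le\psi_a(\underline X)$. A 1-dependent sequence of such blocks is $2a$-dependent as a sequence of observations. So Lemma 4.5 gives (3.1).

For (3.2), put $\eta=2(|A|^a\beta_a^{1/\mu})^{1/2}$. We may assume that $0<\eta<1$. Replace each block, independently with probability $\eta$, by an independent uniform element of $A^a$. This changes the joint law by at most $\mu\eta$. The blocks on the two sides of any given block still have β-coefficient at most $\beta_a$.

For any values of these two sides, the product of their probabilities is now at least $(\eta|A|^{-a})^\mu$. Hence the new sequence of blocks has $\psi_2\le\beta_a(|A|^a/\eta)^\mu$. Lemma 4.5 gives
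$$
d_{\mu a,\,2a}\le\mu\eta+4\mu\,\beta_a^{1/\mu}|A|^a/\eta=2\mu\eta,
$$
which is (3.2). □
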